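# Can Stable Minima Overfit under Logistic Loss? Memorization by Finite Flat Minima in Multivariate Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under logistic loss, a ReLU network can be flattened by inflating its margins, so flat networks can overfit. Such examples escape to infinity and are never stationary. This leaves open the question that minima stability is meant to answer: can a *finite* local minimum, on which gradient descent settles, overfit?

We show that it can in every input dimension $d\ge2$. The result covers every distribution with bounded support and bounded density under which both labels have density bounded below on some cube. With high probability, the training loss of a two-layer network on $n$ samples has a smooth local minimum whose loss and Hessian trace are both $O(1/n)$, and whose test accuracy is at most chance level plus an arbitrarily small constant. This minimum attracts gradient descent for step sizes up to order $n$, and a path of bounded sharpness joins it to an arbitrarily small initialization. It is within a logarithmic factor of the flattest smooth stationary point. No such minimum exists when $d=1$.

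## 1 Introduction

A minimum is linearly stable for gradient descent (GD) with step size $\eta$ only if the top eigenvalue of its Hessian is at most $2/\eta$ (Wu et al., 2018). For two-layer ReLU networks under square loss, this constraint forces the learned function to be regular (Mulayoff et al., 2021). It yields generalization bounds for noisy labels, both on an interval (Qiao et al., 2024) and on a ball of any dimension (Liang et al., 2025a).

Qiao and Wang (2025) asked whether the same holds for logistic loss. They showed that curvature comes only from *uncertain* predictions, and that an interpolating network becomes arbitrarily flat when it is scaled up. Their risk bounds therefore assume that the network is bounded and already generalizes weakly.

There are two natural reasons to hope that their counterexample is harmless. First, it is not a minimum. A finite stationary point must misclassify some training point, so one may expect a true minimum to retain enough uncertainty for flatness to constrain it. Second, flat interpolators might be separated from the initialization by a region of high sharpness (compare Remark D.3 of their paper). We show that both hopes fail as soon as the input has two coordinates.

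**Our contributions.**

1. For $d\ge2$, we construct an exact local minimum that memorizes all but $O(1)$ labels, has Hessian trace $O(1/n)$, and predicts one prescribed label on almost the whole population (Theorem 3.1). The data are an ordinary i.i.d. sample, and the distribution is not designed for the purpose.
2. We show that GD with a large step size converges when started near this minimum, and that no sharpness barrier separates it from the origin (Theorem 3.2).
3. We show that the flatness is optimal up to a logarithm, that *all* very flat stationary points overfit, and that $d\ge2$ is necessary (Propositions 3.3 and 3.4).

**Technical Novelty.** Memorization and stationarity work against each other. If any combination of neurons can raise some margins without lowering others, the network is not stationary. Every neuron must therefore be held in place by training points. For the Hessian to be small, those points must themselves be classified confidently, which takes more neurons.

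We break this circle by induction over spatial scales. Points memorized in one annulus hold in place the neurons that memorize the next, larger annulus. Each neuron uses up $O(1)$ old points. A selection argument based on the Lovász local lemma lets it fit an unboundedly growing number of new ones. The whole structure rests on $O(1)$ uncertain points at the center.

### 1.1 Disclaimers and Limitations

Our results concern the loss landscape and local dynamics. We do not claim that randomly initialized GD finds these minima. Their basins may be tiny, and the path in Theorem 3.2 is not a GD trajectory. Our bound on the weights is quasi-polynomial in $n$. The dimension is fixed and the required sample size is far too large to simulate, so we report no experiments. The chance-level test error uses our freedom to shape the network between training points.

### 1.2 Related Work

**Minima stability.** The closest work is Qiao and Wang (2025), whose flat interpolators are not stationary. For square loss and inputs uniform on a ball, Liang et al. (2025a) prove a generalization gap of $\widetilde O(n^{-1/(2d+4)})$ for bounded flat networks. Theorem 3.1 covers the same input distribution.

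**Flat minima that memorize.** Wen et al. (2023) construct flattest memorizing minima for square loss and label-smoothed logistic loss when every input is a vertex of the convex hull of the sample. Liang et al. (2025b) give flat square-loss interpolators on the sphere. In both cases one neuron can isolate each point, and interpolation automatically gives a global minimum. Here almost all points are interior, and an interpolating network is never a minimum.

**Local minima and memorization.** Spurious local minima of ReLU networks are often built by imitating an affine model (Yun et al., 2019; He et al., 2020). Ours have almost zero loss. We borrow the following ideas:

- Logistic regression has a finite solution when the classes overlap (Albert and Anderson, 1984).
- On the data, an affine function gated by a half-space is a difference of two ReLUs (Mishkin et al., 2022).
- Thin slabs memorize labels (Baum, 1988; Bubeck et al., 2020).
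- Univariate stationary points can be analyzed piece by piece (Sahs et al., 2020).

## 2 Problem Setup

The constants $c,C>0$ may change from line to line. They may depend on the distribution and on the accuracy $\epsilon$, but not on the sample size $n$ or the width $k$. For an affine function $A$, $\|A\|$ is the Euclidean norm of its coefficients.

**Two-layer ReLU neural network.** With $\phi(t)=\max\{t,0\}$, we consider
$$f_\theta(x)=b+\sum_{j=1}^k a_j\phi(v_j(x)),\qquad x\in\mathbb R^d .$$
The preactivations $v_j$ are affine, and $\theta$ collects $b$, the $a_j$ and the coefficients of the $v_j$.

**Logistic loss.** Let $\ell(t)=\log(1+e^{-t})$, let $\sigma$ be the sigmoid, and set $\mathcal L(\theta)=\frac1n\sum_i\ell(y_if_\theta(x_i))$. We call $y_if_\theta(x_i)$ the *margin* of point $i$.

**Minima stability.** We call $\theta$ *regular* if $v_j(x_i)\ne0$ for all $i,j$. Near a regular point the loss is analytic, and
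$$\nabla^2\mathcal L=\frac1n\sum_i\ell''(y_if_\theta(x_i))\,\nabla f_\theta(x_i)\nabla f_\theta(x_i)^\top+\frac1n\sum_iy_i\ell'(y_if_\theta(x_i))\,\nabla^2f_\theta(x_i).\tag{1}$$
The *sharpness* is $\lambda_{\max}(\nabla^2\mathcal L)$. A *stable minimum* is a regular local minimum of sharpness at most $2/\eta$.

**Data generation.** The pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ are drawn i.i.d. from $\mathcal P$.

**Assumption 2.1.** The input has a bounded density supported in $\{\|x\|\le x_{\max}\}$. On some cube $\mathcal B$, this density is bounded below by a positive constant and $\mathcal P(y=1\mid x)$ is bounded away from $0$ and $1$.

For example, $x$ may be uniform on a ball, with $\mathcal P(y=1\mid x)=\sigma(f_0(x))$ for any bounded $f_0$.

## 3 Main Results

### 3.1 Stable minima can memorize

**Theorem 3.1.** *Let $d\ge2$ and let Assumption 2.1 hold. Fix $\epsilon\in(0,1)$ and $s_0\in\{\pm1\}$. There is a constant $C$ such that, for all large $n$ and all $k\ge n$, with probability at least $1-\epsilon$ the loss has a regular local minimum $\theta^\star$ with the following properties.*

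1. *(Finite)* $\|\theta^\star\|\le\exp(\log^Cn)$.
2. *(Flat)* $\lambda_{\max}(\nabla^2\mathcal L(\theta^\star))\le\operatorname{tr}\nabla^2\mathcal L(\theta^\star)\le C/n$.
3. *(Memorizing)* $\mathcal L(\theta^\star)\le C/n$, *and all but $C$ training points have margin at least $\log n$.*
4. *(Uninformative)* $\mathcal P\big(s_0f_{\theta^\star}(x)\ge\log n\big)\ge1-\epsilon$.

The proof occupies Appendices A–D. If $s_0$ is the rarer label, the test error is at least $1/2-\epsilon$, however small the Bayes error is.

The fixed-design excess risk of Qiao and Wang (2025), which resamples the labels at the training inputs, is $\Omega(\log n)$. This follows from item 3 alone, because a constant fraction of the sample lies in $\mathcal B$. So restricting attention to exact local minima cannot replace assumptions such as boundedness or weak generalization. Strengthening the eigenvalue bound to a trace bound does not help either.

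### 3.2 The memorizing minima are attracting and lie behind no barrier

**Theorem 3.2.** *The minimum in Theorem 3.1 can be chosen so that the following also hold.*

1. *Let $0<\eta<2n/C$ and let $\mathcal U$ be a neighborhood of $\theta^\star$. From every initialization close enough to $\theta^\star$, GD with step size $\eta$ converges to a local minimum in $\mathcal U$ with the same training predictions.*
2. *If $k\ge4n$, a continuous path joins a parameter of arbitrarily small norm to $\theta^\star$, with $\mathcal L\le\log2$ throughout. All but finitely many points of the path are regular, and their sharpness is at most $x_{\max}+2$.*

The proof is in Appendix E. The path memorizes the sample from the outside in. Each memorized point drops out of the Hessian, so the next point behaves like a vertex of the convex hull.

### 3.3 The flatness and the dimension are optimal

**Proposition 3.3.** *On any dataset, a regular stationary point of sharpness $\lambda\le1/2$ satisfies*
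$$\frac{\log2}{n}\le\mathcal L\le2\lambda\log\frac{e}{2\lambda}.$$

Every regular stationary point therefore has sharpness $\Omega(1/(n\log n))$, and $\theta^\star$ is nearly the flattest. Under Assumption 2.1 the population loss is bounded below by a positive constant. Hence stationary points of vanishing sharpness *must* overfit, while those with a vanishing generalization gap have sharpness $\Omega(1)$.

**Proposition 3.4.** *Let $d=1$ and let Assumption 2.1 hold. With probability $1-o(1)$, every regular stationary point, at every width, has nonpositive margin on $\Omega(n)$ points and has sharpness $\Omega(1)$.*

Both propositions are elementary and are proved in Appendix F.

### 3.4 Outline of Technical Results

With activation patterns fixed, the network is locally a linear model. Its features are affine functions gated by half-spaces. We choose the half-spaces so that logistic regression on these features has a finite solution with almost no loss.

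1. Appendix B shows how slabs held in place by the points of one annulus can fit the next annulus.
2. Appendix C finds $O(1)$ points whose own logistic fit is very confident on the first annulus.
3. Appendix D chains the scales, bounds the solution, and realizes it as a network.

## 4 Conclusion

For logistic loss in dimension at least two, being a finite, flat, attracting local minimum gives no generalization guarantee. An explanation of why large step sizes help must use something further, such as the trajectory, the gradient noise or a norm constraint. It remains open whether these minima exist with polynomially bounded weights, and whether standard initializations avoid them.

## References

- A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 1984.
- N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.
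- A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.
- E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- F. He, B. Wang and D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- T. Liang, D. Qiao, Y.-X. Wang and R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. arXiv:2506.20779, 2025a.
- T. Liang, A. Cloninger, R. Parhi and Y.-X. Wang. Generalization below the edge of stability: The role of data geometry. arXiv:2510.18120, 2025b.
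- A. Mishkin, A. Sahiner and M. Pilanci. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. *ICML*, 2022.
- R. Mulayoff, T. Michaeli and D. Soudry. The implicit bias of minima stability: A view from function space. *NeurIPS*, 2021.
- B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 1963.
- D. Qiao and Y.-X. Wang. Does flatness imply generalization for logistic loss in univariate two-layer ReLU network? arXiv:2512.01473, 2025.
- D. Qiao, K. Zhang, E. Singh, D. Soudry and Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. *NeurIPS*, 2024.
- J. Sahs et al. Shallow univariate ReLU networks as splines: Initialization, loss surface, Hessian, and gradient flow dynamics. arXiv:2008.01772, 2020.
- K. Wen, Z. Li and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007, 2023.
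- L. Wu, C. Ma and W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. *NeurIPS*, 2018.
- C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

## A Technical Lemmas

### A.1 Probabilistic tools

Let $\Pi$ be a Poisson process of labeled points with intensity $n\mathcal P$. Besides Chernoff bounds, we use three standard facts.

**(P1) Mecke formula** (Last and Penrose, 2017). The expected number of ordered $j$-tuples of distinct points of $\Pi$ with a given property is the integral, against $(n\mathcal P)^j$, of the probability that the property holds once the tuple is added to $\Pi$.

**(P2) Poisson approximation.** On a region of $\mathcal P$-mass $\beta$, the i.i.d. sample and $\Pi$ are within total variation distance $\beta$ (Barbour and Hall, 1984). Also, any event is at most $C\sqrt n$ times as likely for the sample as for $\Pi$, since $\mathbb P(|\Pi|=n)\ge c/\sqrt n$.

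**(P3) Lovász local lemma** (Alon and Spencer, 2016). Consider finitely many events determined by independent variables. Suppose that for each event, the probabilities of all events sharing a variable with it, itself included, sum to at most $1/4$. Then with positive probability none of them occurs.

### A.2 Circuits

A *circuit* consists of the $d+1$ vertices of a nondegenerate simplex, all with one label, together with an interior point carrying the other label. Its points satisfy
$$\sum_i\lambda_iy_iA(x_i)=0\quad\text{for every affine }A,\tag{2}$$
where $\lambda_i>0$ is the absolute determinant of the vectors $(x_j,1)$, $j\ne i$.

By (2), the logistic loss on a circuit $Z$ is coercive over affine functions. Its Hessian is positive definite, so it has a unique minimizer $A_Z$, which depends continuously on $Z$.

**Lemma A.1.**

*(a) Every box in $\mathbb R^d$ contains $d+2$ disjoint labeled sub-boxes, each of relative volume at least $c$, such that any choice of one point from each is a circuit.*

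*(b) There is a circuit $Z^\star$ such that $A_{Z^\star}$ is the first coordinate function and is positive on $Z^\star$.*

*Proof.* Part (a) holds because being a circuit is an open, affinely invariant condition.

For (b), label the vertices $+1$. If the interior point is the centroid, the minimizer is the constant $\log(d+1)>0$. Conversely, the stationarity equations show that a constant minimizer forces the interior point to be the centroid. Moving that point slightly therefore gives a nonconstant minimizer that is still positive on the circuit. Choose affine coordinates in which it is the first coordinate. ∎

**Lemma A.2.** *With probability $1-o(1)$, the sample has the following properties.*

*(a) If an affine $A$ satisfies $|A|\le\Gamma$ at $d+1$ sample points, or $yA\ge-\Gamma$ on a circuit in the sample, then $\|A\|\le n^C\Gamma$.*

*(b) For every open or closed half-space $H$, there is an affine $v_H$ with $\|v_H\|\le n^C$ that is at least $1$ on the sample points in $H$ and at most $-1$ on the others.*

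*Proof.* A sample point lies within $n^{-d-2}$ of the affine hull of at most $d$ given others with probability at most $Cn^{-d-2}$. By a union bound, with probability $1-o(1)$ every determinant of $d+1$ vectors $(x_i,1)$ has absolute value in $[n^{-C},C]$.

Cramer's rule gives the first case of (a). In the second case, (2) gives $|A|\le n^C\Gamma$ on the circuit, which reduces it to the first. For (b), the constraints define a nonempty polyhedron containing no line. At a vertex, $d+1$ constraints are tight, and (a) applies. ∎

## B Memorization at One Scale

### B.1 Frames, cells and slots

We may take $\mathcal B$ to be axis-parallel, with center $x^0$. Write $\bar x$ for the first two coordinates of $x$. Fix $\delta\le1/20$ such that $\mathcal B$ has half-side at least $21\delta$ and $\mathcal P(|\bar x-\bar x^0|<20\delta)\le\epsilon/2$. Put $R=8x_{\max}/\delta\ge16$.

A *frame* is a pair $(z,r)$ with $z\in\mathbb R^2$, $|z-\bar x^0|\le\delta$ and $r\le5\delta$. It defines the planar coordinate $\xi=(\bar x-z)/r$ and the size $N=nr^2$. We identify planar sets with the cylinders above them.

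A set of area $\beta$ in the $\xi$-plane contains at most $CN\beta$ points of $\Pi$ on average. If it is a rectangle inside $\{|\xi|<4\}$, consider the box of $\mathcal B$ above it. On that box, the intensity of each label dominates a uniform intensity of total mass $cN\beta$.

For constants $K_1,K_2\ge2$ chosen below, set
$$m=\lceil K_1\log\log N\rceil,\qquad w=m/N,\qquad L=\lceil Q/m\rceil,\qquad W=Lw,$$
where $Q$ is the least odd integer that is at least $e^{K_2m}$. Thus $Q$ is polylogarithmic in $N$, and $Q/N\le W\le2Q/N$. Let $u_1,\dots,u_Q$ be equally spaced unit vectors in the plane.

- *Slot* $(q,i)$ is the strip $1+iW\le\langle u_q,\xi\rangle<1+(i+1)W$.
- A *cell* $S$ of direction $q$ and offset $\tau_S\in[1,2]$ is a half-open strip in which $\langle u_q,\xi\rangle$ runs from $\tau_S$ to $\tau_S+w$. *Grid cells* have $\tau_S\in1+w\mathbb Z$ and contain their lower edge.
- $H_S$ is the component of the complement of $S$ that does not contain the origin.
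- If the lower edge of $S$ lies in slot $(q,i)$, then $S$ *occupies* the slots $(q,i)$, $(q,i+1)$ and $(q,i+2)$. Its *box* is the part of slot $(q,i+2)$ where $|\langle u_q^\perp,\xi\rangle|\le1/Q$.

The box lies in $H_S\cap\{1\le|\xi|<3\}$ and has area at least $2/N$. By Lemma A.1(a), it contains a circuit of $\Pi$ with probability at least a constant $c_1>0$.

We classify points by their radius:

| Type | Radius |
|---|---|
| inner | $1\le\lvert\xi\rvert<3$ |
| ring | $3\le\lvert\xi\rvert<4$ |
| target | $4\le\lvert\xi\rvert<R$ |

A signed cell $(S,s)$, with $s\in\{\pm1\}$, is *clean* if it has no inner points, its ring points form a circuit, and all its target points have label $s$.

Let $\rho=N^{-0.95}$. Since $Q$ is odd, lines with different normals $u_q$ meet at an angle of at least $\pi/Q$. Since also $WQ\ll\rho$, we have:

**(G)** For fixed $\xi$, the strips $\Sigma_q(\xi)=\{\xi':|\langle u_q,\xi'-\xi\rangle|\le3W\}$ are pairwise disjoint outside the disk of radius $\rho$ about $\xi$. The strip $\Sigma_q(\xi)$ contains every cell of direction $q$ through $\xi$, together with its box.

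For $4\le|\xi|<R$, at least $cQ$ directions satisfy $\langle u_q,\xi\rangle\in[1.1,1.9]$. We call them *usable* for $\xi$.

### B.2 Covering the targets

**Lemma B.1.** *There are constants $c_0,K_1,K_2$ such that the following holds in every frame with $N$ large enough. With probability at least $1-N^{-3/4}$, the process $\Pi$ admits a family $\mathcal S$ of clean signed cells such that:*

1. *no two cells occupy a common slot or share a ring point, and the box of each contains a circuit;*
2. *every target point lies in at least $c_0m$ cells;*
3. *every point with $|\xi|\ge R$ lies in at most $m^{3/2}$ cells.*

*This event depends only on the points with $1\le|\xi|<Q$.*

*Proof.* If $|\xi|\ge Q$, at most two directions have $\langle u_q,\xi\rangle\in[1,3]$, so item 3 follows from item 1. We therefore discard all points outside $1\le|\xi|<Q$, and call a remaining point *far* if $|\xi|\ge R$. Put $\Delta=\log^2N$. The constants $c,C$ in this proof do not depend on $K_1$.

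**Step 1: candidates.** Let $C_1m$ bound the expected number of points of a cell in $\{|\xi|<R\}$. For a fixed signed cell, let $\nu$ be the probability that it is clean. Let $\nu_0$ be the probability that it has no inner points, no ring points and no target points of the wrong label. The part of the cell in $3\le|\xi|<4$ contains a $w\times\frac12$ rectangle, so Lemma A.1(a) gives
$$\nu\ge cm^{d+2}\nu_0,\qquad\nu_0\ge e^{-C_1m}.\tag{3}$$

Take $K_2=C_1+2$ and $p=m\Delta/Q$. Then $p\le e^{-C_1m}\le\nu$. Give each signed grid cell an independent coin with success probability $p/\nu$. The cell is a *grid candidate* if it is clean and its coin succeeds, which has probability exactly $p$.

Two points at planar distance at most $\rho$ are *partners*. Grid cells may fail to separate partners, so we add further cells. Suppose a target point $(x,y)$ has a partner. For each usable direction, take the cell that has $x$ on its closed edge and extends away from the partner, and give it the sign $y$. If it is clean, call it an *extra candidate*.

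**Step 2: degrees.** We claim that for some $D=C\Delta$, the following hold with probability at least $1-N^{-3/4}$.

- **(D1)** Each slot is occupied by at most $D$ candidates, and each ring point lies in at most $D$ candidates.
- **(D2)** Each far point lies in at most $mD$ candidates.
- **(D3)** Each target point lies in at least $cmD$ candidates that have circuits in their boxes and pairwise share no slot or ring point.
- **(D4)** Each candidate contains at most $\Delta$ target points and at most $Q^2$ far points.

*Extra candidates are rare.* By (P1), some point has two partners with probability at most $CNQ^2(N\rho^2)^2=N^{-0.8+o(1)}$. A fixed set of area $\beta=N^{-1+o(1)}$ meets two disjoint pairs of partners with probability at most $(CN^2\beta\rho^2)^2=N^{-1.8+o(1)}$.

Apply the last bound, within $\{|\xi|<R\}$, to each of the $O(N)$ unions of four consecutive slots. Using (P1), apply it also to $\bigcup_q\Sigma_q(\xi)$ for each point $\xi$ of the process. The total failure probability is $N^{-0.8+o(1)}$.

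Outside this failure event, each slot is occupied by at most two extra candidates. Each ring or far point also lies in at most two. Indeed, if it lies in an extra candidate of $x$, then it is not the partner of $x$. By (G) this can happen in only one direction, and there are at most two such points $x$.

Each remaining estimate is a Chernoff bound with failure probability $e^{-c\Delta}$. This is smaller than any power of $N$, so it survives union bounds over slots and cells and, through (P1), over points and pairs.

*Slots and cell sizes.* At most $3L$ grid cells occupy a given slot. They are disjoint, and they yield at most $6Lp\le12\Delta$ candidates on average. This gives the slot bound in (D1). Every cell is covered by two adjacent closed grid strips. Their expected numbers of target and far points are at most $Cm$ and $CmQ$, which gives (D4).

For the other bounds, fix a point $(x,y)$ as in (P1). Let $\Pi'$ be the process with the $\rho$-disk about that point erased. By (G), events about $\Pi'$ in the cells through $x$ and their boxes are independent across directions. Erasing the disk changes the probability of an event about one cell by at most $Cm\rho=o(\nu_0)$.

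*Ring points.* Suppose a signed grid cell through a ring point $x$ is clean. Then in $\Pi'$ it has at most $d+1$ ring points, no inner points and no wrongly labeled targets. By (3), this has probability at most $Cm^{d+1}\nu_0\le C\nu/m$. Including the coins, the number of grid candidates through $x$ is at most a sum of independent bounded variables with mean at most $CQp/m=C\Delta$. This completes (D1).

*Far points.* A clean cell through a far point is also clean in $\Pi'$, which has probability at most $2\nu$. The corresponding mean is at most $4Qp=4m\Delta$, which gives (D2).

*Target points.* If $x$ has no partner, use the grid cells through $x$ with sign $y$. If it has one, apply (P1) to the pair and use its extra cells, which are determined by the pair. In both cases, $x$ is the only point of the erased disk that lies in these cells. So a cell that is clean in $\Pi'$ is clean, and by (G) the cells share no point other than $x$.

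In each of the $cQ$ usable directions, with probability at least $c_1p/2$, the cell is clean in $\Pi'$, its coin (if any) succeeds, and its box contains a circuit. The mean number of successes is at least $cm\Delta$, which gives (D3).

**Step 3: selection.** Fix a configuration satisfying (D1)–(D4), and discard the candidates whose boxes contain no circuit. Each candidate has $d'=d+5$ *resources*: three slots and $d+2$ ring points. Activate the candidates independently with probability $1/(4d'D)$. Let $\mathcal S$ consist of the active candidates that share no resource with another active candidate. Item 1 then holds.

For a target point $x$, fix a set $\mathcal C_x$ of $\lceil cmD\rceil$ candidates as in (D3). First reveal the activations outside $\mathcal C_x$. Each outside candidate conflicts with at most $d'$ members of $\mathcal C_x$. By (D1), the expected number of conflicts involving active outside candidates is at most $|\mathcal C_x|/4$. So, except with probability $e^{-c|\mathcal C_x|}$, at least half of $\mathcal C_x$ has no such conflict.

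Each of these members joins $\mathcal S$ if it is active. The number that do so is binomial with mean at least $cm$. Hence, for a small constant $c_0$ independent of $K_1$, item 2 fails at $x$ with probability at most $e^{-c_0m}$.

By (D2), a far point lies in at most $m$ active candidates on average. So item 3 fails there with probability at most $e^{-m^{3/2}}$.

Each of these bad events depends on at most $CmD^2$ activations. By (D1) and (D4), one activation affects at most $d'D\Delta$ target events and at most $Q^2$ far events. The sum in (P3) is therefore at most
$$CmD^2\big(d'D\Delta\,e^{-c_0m}+Q^2e^{-m^{3/2}}\big).$$
With $K_1=\max\{2,9/c_0\}$, this tends to $0$ as $N\to\infty$. By (P3), some choice of activations satisfies items 2 and 3 everywhere. ∎

### B.3 Covering the population by empty cells

**Lemma B.2.** *In the frame $(\bar x^0,5\delta)$, with probability $1-o(1)$ the i.i.d. sample admits a family $\mathcal E$ of grid cells with the following properties. The cells contain no sample points, no two occupy a common slot, the box of each contains a circuit, and their union has $\mathcal P$-mass at least $1-\epsilon/2-o(1)$.*

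*Proof.* We first work with $\Pi$. The support lies in $\{|\xi|<R\}$, so a cell is empty with probability at least $e^{-C_1m}\ge p\ge1/L$. Using independent coins, mark some of the empty cells, so that each grid cell is marked with probability exactly $c_1/(10L)$.

Keep a marked cell if its box contains a circuit and none of the at most $5L$ other grid cells sharing a slot with it is marked. Given that the cell is marked, a union bound shows that it is kept with probability at least $c_1/2$.

Fix $\xi$ with $4\le|\xi|<R$, and erase the $\rho$-disk about it. This changes the process with probability $O(N\rho^2)=o(1/L)$. By (G), the usable directions are now independent. Each supplies a kept cell through $\xi$ with probability at least $c/L$. So $\xi$ is uncovered with probability at most $e^{-cQ/L}+o(1)=o(1)$, uniformly in $\xi$.

This event involves only the region $\bigcup_q\Sigma_q(\xi)$, which has mass $o(1)$. By (P2), the bound also holds for the sample. Integrate over $\xi$, apply Markov's inequality, and recall that $\{|\xi|<4\}$ has mass at most $\epsilon/2$. ∎

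## C Starting the Induction

Fix a large constant $N_0$, and consider a frame $(z,r_0)$ with $r_0=\sqrt{N_0/n}$. From now on, constants may depend on $N_0$. The points with $|\xi|<1$ are called *anchors*. Let $X_0$ be the set of points with $1\le|\xi|<4$.

We call $z$ *tame* if the lines joining the origin to the points of $X_0$ make pairwise angles of at least $4\vartheta$. The intensity in the $\xi$-plane is at most $CN_0$. So, for a small constant $\vartheta>0$, $z$ is tame with probability at least $1-\epsilon/16$.

We say that $z$ carries a *seed of height $M$* if the anchors consist of a pair of oppositely labeled points and disjoint circuits $Z_1,\dots,Z_J$, with $J\le C$, such that the following hold. Here $A_j=A_{Z_j}$ and $H_j=\{s_jA_j>0\}$ for suitable signs $s_j$.

- **(S1)** The anchors in $H_j$ are exactly the points of $Z_j$, and $|A_j|\le C$ on $Z_j$.
- **(S2)** The function $g=\sum_js_j\phi(s_jA_j)=\sum_jA_j\mathbf 1_{H_j}$ satisfies $yg\ge3M$ on $X_0$. It also satisfies $|g(x)|\le5M|\xi|$ whenever $|\xi|\ge1$ and $\|x\|\le x_{\max}$.

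**Lemma C.1.** *Let $M$ be large. Given any tame configuration of $\Pi$ in $\{|\xi|\ge1\}$, the center $z$ carries a seed of height $M$ with probability at least $cM^{-C}$.*

*Proof.* For a unit vector $e$, put $e_\pm=e^\perp\cos\vartheta\pm e\sin\vartheta$ and
$$\psi_e(\xi)=\frac{\phi(\langle e_+,\xi\rangle)+\phi(\langle e_-,\xi\rangle)-2\cos\vartheta\,\phi(\langle e^\perp,\xi\rangle)}{\sin\vartheta}=\phi\big(|\langle e,\xi\rangle|-\cot\vartheta\,|\langle e^\perp,\xi\rangle|\big).$$
This function lies between $0$ and $|\xi|$. It equals $|\xi|$ on the line $\mathbb Re$ and vanishes at angles of at least $\vartheta$ from that line.

Sum $4y\psi_{\xi/|\xi|}$ over the points of $X_0$. By tameness, the result has the form
$$g_0(\xi)=\sum_{j=1}^J\beta_j\phi(\langle e_j,\xi\rangle),\qquad J\le C,\quad1\le|\beta_j|\le C,$$
where the unit vectors $e_j$ make pairwise angles of at least $\vartheta$. Moreover, $yg_0=4|\xi|$ on $X_0$, and $|g_0|\le4|\xi|$ everywhere. Let $s_j$ be the sign of $\beta_j$.

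We now place circuits whose logistic fits imitate the neurons of $Mg_0$. Let $\chi$ be a small constant. For each $j$, use the affine coordinates
$$\zeta_1=M|\beta_j|(\langle e_j,\xi\rangle-\chi),\qquad\zeta_2=M\langle e_j^\perp,\xi\rangle,\qquad\zeta_l=(x_l-x^0_l)/\chi\quad(3\le l\le d).$$
For a much smaller constant $\chi'$, require the anchors to be exactly the following:

- two oppositely labeled points with $|\xi|\le\chi/2$;
- for each $j$ and each point of the circuit $Z^\star$ of Lemma A.1(b), one point within $\chi'$ of it in the $j$-th coordinate system, with its label multiplied by $s_j$.

This asks for one point in each of a bounded number of disjoint sets of intensity at least $cM^{-2}$, and for no other point in a region of intensity at most $C$. So it has probability at least $cM^{-C}$.

On the support, $|\zeta|\le CM(1+|\xi|)$. By continuity of $A_Z$, we can choose $\chi'$ so that $0<s_jA_j\le C$ on $Z_j$ and
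$$|s_jA_j-\zeta_1|\le\chi^2M(1+|\xi|)\quad\text{for }\|x\|\le x_{\max}.\tag{4}$$

The points of $Z_{j'}$ have $\xi=\chi e_{j'}+O(1/M)$. Hence every anchor outside $Z_j$ has $\zeta_1\le-cM\chi\vartheta^2$ in the $j$-th coordinates. Together with (4), this gives (S1) when $\chi$ is small.

Inequality (4) also gives $|g-Mg_0|\le C\chi M|\xi|$ for $|\xi|\ge1$, with $C$ independent of $\chi$. For small $\chi$ this is at most $M|\xi|$, which gives (S2). ∎

## D Proof of Theorem 3.1

Let $M=\log^{C_4}n$, where $C_4$ is chosen in Section D.4. Put $r_t=4^tr_0$, and let $T$ be the last index with $r_T\le\delta$. Write $N_t,m_t,Q_t$ for the parameters of the frame $(z,r_t)$, which we call *scale* $t$. Since $r_T>\delta/4$, the support lies in $\{|\xi|<R\}$ at scale $T$.

### D.1 Choosing the center

**Lemma D.1.** *With probability at least $1-\epsilon/4-o(1)$, the sample has a center $z$ that carries a seed of height $M$ and has a family $\mathcal S_t$ as in Lemma B.1 at every scale $0\le t\le T$.*

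*Proof.* Fix $K=\lceil n^{0.01}\rceil$ centers within $n^{-1/4}$ of $\bar x^0$, at mutual distance at least $8r_0$. We first work with $\Pi$.

Call $z$ *good* if it is tame and the event of Lemma B.1 holds at every scale with $N_t\le n^{0.9}$. For large $N_0$, this fails with probability at most $\epsilon/16+\sum_tN_t^{-3/4}\le\epsilon/8$. Goodness does not depend on the anchors of $z$.

Let $p_0=cM^{-C}$ be the bound of Lemma C.1. We define an event $E_z$ using a private coin. If $z$ is tame, $E_z$ is the seed event, thinned to have conditional probability exactly $p_0$ given $X_0$. Otherwise, $E_z$ is a coin of probability $p_0$. Then $E_z$ is independent of the goodness of $z$. The events $E_z$ are also mutually independent, because they involve disjoint disks.

Since $Kp_0\to\infty$, at least $Kp_0/2$ of these events occur with probability $1-o(1)$. By Markov's inequality, with probability at least $1-\epsilon/4$ fewer than $Kp_0/2$ occur at centers that are not good. On both events, some good center carries a seed. This conclusion involves only points with $|\bar x-\bar x^0|\le n^{-0.04}$, so by (P2) it transfers to the sample.

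For $\Pi$, the event of Lemma B.1 fails at some center and some scale with $N_t>n^{0.9}$ with probability at most $CKn^{-0.675}$. By the second part of (P2), this probability is $o(1)$ for the sample. ∎

We now fix a sample satisfying Lemmas A.2, B.2 and D.1. Almost surely, no sample point lies on an edge of a grid cell or on the boundary of an $H_j$.

### D.2 A function with large margins

Define
$$h_t=\sum_{(S,s)\in\mathcal S_t}s\mathbf 1_S,\qquad\alpha_0=M,\qquad\alpha_{t+1}=\frac{c_0m_t}4\alpha_t,\qquad f^\circ=g+\sum_{t=0}^T\alpha_th_t .$$
We take $N_0$ large enough that $\alpha_{t+1}\ge4\alpha_t$.

**Lemma D.2.** *If $N_0$ is large enough, then $f^\circ=g$ on the anchors, and $f^\circ$ has margin at least $M$ at every other sample point.*

*Proof.* At scale $t$, the function $h_t$ vanishes at sample points with $|\xi|<3$ and satisfies $|h_t|\le1$ at ring points. Thus $f^\circ=g$ on the anchors. On $X_0$ only $h_0$ contributes, so the margin there is at least $2M$.

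For any other point, let $t\le T$ be the last index with $|\bar x-z|\ge4r_t$. The point is a target at scale $t$. The contributions to its margin are as follows.

- Scale $t$ contributes at least $c_0m_t\alpha_t$.
- Scale $t+1$, if present, contributes at least $-\alpha_{t+1}=-c_0m_t\alpha_t/4$. Later scales contribute nothing.
- At a scale $t'<t$, the point is a target or has $|\xi|\ge R$. That scale contributes at least $-\alpha_{t'}m_{t'}^{3/2}=-(4/c_0)\alpha_{t'+1}\sqrt{m_{t'}}$. These terms sum to at least $-(8/c_0)\alpha_t\sqrt{m_t}$.
- By (S2), $g$ contributes at least $-5MR4^t\ge-5R\alpha_t$.

The margin is therefore at least $\alpha_t\big(\frac34c_0m_t-8\sqrt{m_t}/c_0-5R\big)$. The constants $c_0$ and $R$ do not depend on $N_0$, so this is at least $\alpha_t\ge M$ when $N_0$ is large. ∎

### D.3 No coefficient can escape to infinity

Let $V$ be the space of functions
$$f=b+\sum_{j=1}^JB_j\mathbf 1_{H_j}+\sum_{t=0}^T\sum_{S\in\mathcal S_t}\big(B_S\mathbf 1_{H_S}+B'_S\mathbf 1_S\big)+\sum_{S\in\mathcal E}B_S\mathbf 1_{H_S},\tag{5}$$
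where $b\in\mathbb R$ and $B_j,B_S,B'_S$ are arbitrary affine functions on $\mathbb R^d$. Note that $f^\circ\in V$. In a frame of size $N$, a family of cells occupying disjoint slots has at most $Q(1/W+1)\le2N$ members. So (5) has $O(n)$ terms.

**Lemma D.3.** *If $f\in V$ satisfies $y_if(x_i)\ge-n$ for all $i$, then every coefficient in (5) has norm at most $\exp(\log^{C_2}n)$. The constant $C_2$ does not depend on $C_4$.*

*Proof.* We bound the coefficients in stages. Suppose those treated so far have norm at most $\Gamma\ge n$. Suppose also that, on some circuit, $f$ equals an affine function plus terms already treated. Then Lemma A.2(a) bounds that affine function by $n^C\Gamma$. It therefore suffices to finish in polylogarithmically many such stages.

On the pair of oppositely labeled anchors, $f=b$, so $|b|\le n$. On $Z_j$ we have $f=b+B_j$, which bounds $B_j$.

We then treat the scales in increasing order, with $\mathcal E$ last. At a scale $t\le T$, all terms from later scales vanish on $\{|\xi|<4\}$. This includes the terms from $\mathcal E$, because $4r_T+|z-\bar x^0|\le5\delta$.

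*The coefficients $B_S$.* Group the cells of the current scale by $\lfloor Q^2\tau_S\rfloor$, and treat the groups in increasing order. Let $S$ have direction $q$, and let $\xi$ lie in its box. If $u_{q'}$ makes an angle $\varphi\in[2\pi/Q,\pi]$ with $u_q$, then
$$\langle u_q-u_{q'},\xi\rangle\ge1-\cos\varphi-\frac{\sin\varphi}Q\ge2\sin\frac\varphi2\Big(\sin\frac\varphi2-\frac1Q\Big)\ge\frac4{Q^2}.$$
Hence $\langle u_{q'},\xi\rangle\le\tau_S+3W-4/Q^2<\tau_S-1/Q^2$. So a half-space $H_{S'}$ of another direction can meet the box only if $S'$ belongs to an earlier group.

For a cell $S'$ of direction $q$, the half-space $H_{S'}$ contains the box if $\tau_{S'}\le\tau_S$ and misses it otherwise, because the cells occupy disjoint slots. No term $B'_{S'}\mathbf 1_{S'}$ of this scale contributes, since clean cells contain no inner points.

On the circuit in the box, $f$ therefore equals treated terms plus $\sum B_{S'}$, summed over the cells of direction $q$ with $\tau_{S'}\le\tau_S$. One stage bounds these partial sums for the whole group. Taking differences bounds each $B_S$.

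*The coefficients $B'_S$.* The ring points of $S\in\mathcal S_t$ form a circuit and lie in no other cell of this scale. So one more stage bounds all the $B'_S$.

Each scale takes at most $Q^2+2$ stages, and there are $O(\log n)$ scales. ∎

### D.4 Putting everything together

**The solution in $V$.** Since $\ell(t)\ge-t$, Lemma D.3 shows that the coefficient vectors with total loss at most $n$ form a compact set. This set contains $0$. So the loss has a minimizer $f^\star$ over $V$, and its coefficients obey the bound of Lemma D.3.

Let $\mathcal A$ be the set of anchors. A function in $V$ is constant on the oppositely labeled pair and affine on each $Z_j$. Therefore $g$ minimizes the loss on $\mathcal A$ over $V$. Comparing $f^\star$ with $f^\circ$ gives
$$\sum_{i\notin\mathcal A}\ell(y_if^\star(x_i))+\sum_{i\in\mathcal A}\big[\ell(y_if^\star(x_i))-\ell(y_ig(x_i))\big]\le ne^{-M},\tag{6}$$
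and both sums are nonnegative. In particular, $f^\star$ has margin at least $M/2$ outside $\mathcal A$, and its total loss is at most $C$.

By optimality of $g$, the first-order terms in the second sum add up to zero. Also, $|g|\le C$ on $\mathcal A$, and $\ell$ is strongly convex on bounded intervals. Hence $|f^\star-g|\le C\sqrt n\,e^{-M/2}$ on $\mathcal A$. By Lemma A.2(a), the coefficients of $f^\star$ satisfy
$$|b^\star|+\|B_j^\star-A_j\|\le n^Ce^{-M/2}.\tag{7}$$

**Realization as a network.** Let $\mathcal H$ list the following half-spaces: the $H_j$, both $H_S$ and $S\cup H_S$ for $S\in\bigcup_t\mathcal S_t$, and $H_S$ for $S\in\mathcal E$. Then $V$ is spanned by the constants and the affine functions gated by members of $\mathcal H$. We can write
$$f^\star=b^\star+g+\sum_{H\in\mathcal H}G_H\mathbf 1_H,\qquad G_{H_j}=B_j^\star-A_j .$$

The function $g$ is already a sum of $J$ neurons, and $\|A_j\|\le n^C$ by Lemma A.2(a). For each $H$, take $v_H$ from Lemma A.2(b) and put $\gamma_H=2\max_i|G_H(x_i)|+e^{-M}$. On the sample,
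$$G_H\mathbf 1_H=\phi(\gamma_Hv_H+G_H)-\phi(\gamma_Hv_H).$$
Both preactivations are positive at the sample points in $H$ and negative at the others. The resulting network agrees with $f^\star$ on the sample. On the support, its absolute value is at most $U=\exp(\log^{C_3}n)$, where $C_3\ge2$ does not depend on $C_4$.

For each $S\in\mathcal E$, put $v=2n^2U(\langle u_q,\xi\rangle-\tau_S)$, using the frame of Lemma B.2 and the direction $q$ of $S$. Add the three neurons
$$s_0\big[\phi(v)-2\phi(v-n^2Uw)+\phi(v-2n^2Uw)\big].$$
This tent vanishes outside $S$, so it changes no training prediction. On the sample, its neurons have the activation pattern of $H_S$.

All tents have sign $s_0$. Each has magnitude at least $2U$ on its cell, except within $n^{-2}$ of the edges, and these exceptional sets have total mass $O(1/n)$. Lemma B.2 now gives item 4.

We have used at most
$$3J+8\sum_{t\le T}N_t+250\delta^2n\le3J+260\delta^2n\le n$$
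neurons. Pad the network to width $k$ with neurons that have output weight $0$ and constant preactivation $-1/k$. Call the result $\theta^\star$. It is regular, and $\|\theta^\star\|\le\exp(\log^{C_3+1}n)$ for large $n$. We fix $C_4=C_3+2$. Items 1 and 3 follow.

**Local minimality.** Near $\theta^\star$, no activation pattern changes. Every nearby network therefore agrees on the sample with a member of $V$. Since $f^\star$ minimizes the loss over $V$, the point $\theta^\star$ is a local minimum.

**Flatness.** At a local minimum the Hessian is positive semidefinite, so its top eigenvalue is at most its trace. The second matrix in (1) has zero diagonal, because $f_\theta(x_i)$ is locally affine in each single parameter. Thus
$$\operatorname{tr}\nabla^2\mathcal L(\theta^\star)=\frac1n\sum_i\ell''(y_if^\star(x_i))\,\|\nabla f_{\theta^\star}(x_i)\|^2.$$

At an anchor, at most three neurons are active. They have output weights $\pm1$, and their preactivations there are at most $C$ by (S1) and (7). The anchors therefore contribute at most $C/n$.

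For the other points, use $\ell''\le\ell$ and $\|\nabla f_{\theta^\star}(x_i)\|^2\le C(1+\|\theta^\star\|^2)$. By (6), they contribute at most $Ce^{-M}(1+\|\theta^\star\|^2)=o(1/n)$. This proves item 2. ∎

## E Proof of Theorem 3.2

**Attraction.** We follow Polyak (1963). In this argument the constants $c,c'$ may depend on the sample and on $\eta$.

Each $H\in\mathcal H$ is the activation pattern of a neuron with nonzero output weight. So at $\theta^\star$, the map $\theta\mapsto(f_\theta(x_i))_i$ has a derivative that is onto the restriction of $V$ to the sample. On that space, the loss is strongly convex near $f^\star$. Writing $F=\mathcal L-\mathcal L(\theta^\star)$, we obtain $\|\nabla F\|^2\ge cF\ge0$ near $\theta^\star$.

On a small ball about $\theta^\star$, the sharpness stays strictly below $2/\eta$. Each GD step inside this ball therefore lowers $F$ by at least $c\|\nabla F\|^2$. Combining the two inequalities gives
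$$\sqrt{F(\theta_t)}-\sqrt{F(\theta_{t+1})}\ge c'\|\theta_{t+1}-\theta_t\|.$$
The trajectory thus has length at most $\sqrt{F(\theta_0)}/c'$. If $\theta_0$ is close enough to $\theta^\star$, it stays in the ball and converges to a point of $\mathcal U$ with $F=0$. That point is a local minimum. By strict convexity, it has the same training predictions.

**The path.** Call a neuron *dormant* if its output weight is $0$ and its preactivation is a small negative constant. We start with $b=0$ and all neurons dormant. A group of neurons is *switched on* in three linear moves:

1. Move its preactivations to a common tiny multiple of their final values.
2. Raise its output weights to their final values.
3. Scale its preactivations up to their final values.

During these moves, the group's output passes through the multiples, from $0$ to $1$, of its final output. Irregular points occur only in move 1, and only finitely often. That move adds only $o(1)$ to each $\|\nabla f_\theta(x_i)\|^2$. *Switching off* reverses the three moves.

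For $i\notin\mathcal A$, let $e_i$ be the unit vector pointing from $z$ to $\bar x_i$, and put $\omega_i(x)=3n^3\langle\bar x-\bar x_i,e_i\rangle$. By a union bound over pairs of points and the $K$ centers, with probability $1-o(1)$ we have $|\omega_i(x_j)|\ge3$ for all $j\ne i$. Consider the bump
$$y_i\big[\phi(M(\omega_i+1))-2\phi(M(\omega_i-\tfrac12))+\phi(M(\omega_i-2))\big].$$
It equals $y_iM$ at $x_i$ and vanishes at all other sample points. Its neurons are active only at $x_i$ and at points farther from $z$.

The path has three phases:

1. Switch on the bumps one at a time, in decreasing order of distance from $z$.
2. Switch on the non-padding neurons of $\theta^\star$ as one group, scaling $b^\star$ along with their output.
3. Switch off the bumps, and move all dormant neurons to their padding values.

This uses at most $4n$ neurons. In the first phase all margins are nonnegative, so $\mathcal L\le\log2$. In the other two phases, all points outside $\mathcal A$ have margin at least $M/2$, and $\mathcal L\le C/n$.

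It remains to bound the sharpness. The second matrix in (1) is block diagonal across neurons and has norm at most $\max_i\|(x_i,1)\|\le x_{\max}+1$. To bound the trace of the first matrix, we split the points into three classes.

- Points of margin at least $M/2$ contribute $o(1)$ in total, by the choice of $C_4$.
- The anchors, and the point whose bump is being switched on, contribute at most $CM^2/n$.
- At any other point, only the output bias and neurons in move 1 contribute. These points give at most $1/4+o(1)$ in total.

The sharpness is therefore at most $x_{\max}+2$ for large $n$. ∎

## F Proofs for Results in Section 3.3

*Proof of Proposition 3.3.* Let $t_i=y_if_\theta(x_i)$. Stationarity under scaling of $(b,a_1,\dots,a_k)$ gives $\sum_it_i\sigma(-t_i)=0$. Hence some $t_i\le0$, and $\mathcal L\ge(\log2)/n$.

Let $p_i=\sigma(-|t_i|)\le1/2$, let $\bar p$ be their mean, and let $\mathsf H$ be the binary entropy in nats. Since $\mathsf H(p_i)=\ell(t_i)+t_i\sigma(-t_i)$, concavity gives
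$$\mathcal L=\frac1n\sum_i\mathsf H(p_i)\le\mathsf H(\bar p)\le\bar p\log\frac e{\bar p}.$$
Finally, $\lambda\ge\partial_b^2\mathcal L=\frac1n\sum_ip_i(1-p_i)\ge\bar p/2$, and $p\log(e/p)$ is increasing on $(0,1]$. ∎

*Proof of Proposition 3.4.* The residual $r_i=y_i\sigma(-y_if_\theta(x_i))$ has the sign of $y_i$. Stationarity in $b$ gives $\sum_ir_i=0$. For each neuron with $a_j\ne0$, stationarity also gives $\sum r_i=\sum r_ix_i=0$ over its active set. So at the knot $\tau$ of any such neuron,
$$\sum_{x_i>\tau}r_i=0,\qquad\sum_{x_i>\tau}r_ix_i\in\Big\{0,\ \sum_ir_ix_i\Big\}.\tag{8}$$
These knots split the sorted sample into groups. On each group, $f_\theta$ is affine and the residuals sum to zero. In particular, no group is a single point.

Suppose eight consecutive points have alternating labels and positive margins. An affine function changes sign at most once, so no group contains three of them. The groups of the first and last points therefore take at most four of the eight, and the rest form groups of size two.

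Two of these pairs are adjacent, and their labels come in the same order. Their values of $\sum r_ix_i$ are thus nonzero and of the same sign. The second sum in (8) then takes three distinct values, which is a contradiction.

Every alternating block of eight points therefore contains a nonpositive margin. By Assumption 2.1, with probability $1-o(1)$ the sample has $\Omega(n)$ disjoint blocks of this kind in $\mathcal B$. So $\mathcal L=\Omega(1)$, and Proposition 3.3 gives sharpness $\Omega(1)$. ∎
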